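# DIMENSION-FREE SEMI-LOCAL CONVERGENCE OF THE BRENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove semi-local convergence theorems for the Brent method in which the admissible Kantorovich number $\beta L\eta$ does not depend on the number $n$ of equations. The Jacobian is assumed $L$-Lipschitz in the Frobenius norm, as in the theorem of Wang and Huang, whose conditions force $\beta L\eta<n^{1-2n}$. The difference steps are at most a small multiple of $1/(n\beta L)$. If the second derivative is $M$-Lipschitz, then $\beta L\eta\le c/\ln(2+M\eta/L)$ suffices for the unmodified method, with an absolute constant $c$. If instead the equations are reshuffled at random in each iteration, no extra smoothness is needed, and $\beta L\eta\le c/\ln(2+\ln(1/\varepsilon))$ gives convergence with probability at least $1-\varepsilon$. Versions for weaker Lipschitz conditions are included. Examples show that each bound, combined with the general bound $c/\ln(2+n)$, is best possible up to an absolute factor.

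## 1. Introduction

Consider the system
$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:D\subset R^n\to R^n. \tag{1.1}$$
The Brent method [4] treats the equations one at a time. It needs $n(n+3)/2$ component evaluations per iteration, against $n(n+1)$ for the difference Newton method. We call an iteration a *sweep*, and let it visit the equations in an order $\pi$, a permutation of $\{1,\dots,n\}$. In the original method $\pi$ is the identity. Given $x=x^{(k)}$, a step length $h=h_k\ne0$ and an orthogonal matrix $Q_1$, the sweep runs as follows.

Step 1. Put $y_1=x$ and $j=1$.

Step 2. Form the vector $\bar a_j$ whose first $j-1$ components vanish and whose other components are
$$\bar a_{j,i}=\big[f_{\pi(j)}(y_j+hQ_je_i)-f_{\pi(j)}(y_j)\big]/h,\qquad i\ge j.$$
By a fixed rule, such as a Householder reflection, find an orthogonal $U_j=\mathrm{diag}(I_{j-1},\bar U_j)$ with $\bar a_j^TU_j=\sigma_je_j^T$. Put $Q_{j+1}=Q_jU_j$.

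Step 3. If $\sigma_j=0$, the method breaks down. Otherwise put
$$y_{j+1}=y_j-\sigma_j^{-1}f_{\pi(j)}(y_j)Q_{j+1}e_j.$$

Step 4. If $j<n$, increase $j$ and return to Step 2. If $j=n$, put $x^{(k+1)}=y_{n+1}$.

By *random reshuffling* we mean that in every sweep $\pi$ is drawn uniformly and independently of the past, after $h$ and $Q_1$ have been chosen. This costs no function evaluations.

Brent [4] proved local quadratic convergence. Generalizations were studied by Martínez [9] and within the ABS class; see the survey [5]. The closest earlier result is the semi-local theorem of Wang and Huang [13, Theorem 3.1]. Let $\beta$ bound the norm of $F'(x^{(0)})^{-1}$, let $\eta$ bound the first Newton step, and let $L$ be a Lipschitz constant of $F'$. For Newton's method, $\beta L\eta\le1/2$ suffices in every dimension. The conditions of [13] force $\beta L\eta<n^{1-2n}$ for $n\ge2$ (see Section 3). We know of no earlier dimension-free condition for the Brent method under Lipschitz hypotheses of this kind.

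The purpose of this paper is to give such conditions. Theorem 3.1 proves convergence when
$$\beta L\,[(4\lambda+2)\eta+n\delta]\le1/2,\qquad 0<|h_k|\le\delta,$$
provided that the Lipschitz condition holds on a ball of radius $5\eta+\delta$. A classical dyadic argument allows $\lambda=\lceil\log_2n\rceil$, and we use this as a baseline. Our main results are that, under the Frobenius-norm hypothesis of [13], one may take

- $\lambda=2\log_2(1+3M\eta/L)+13$ for the unmodified method, if $F''$ is $M$-Lipschitz;
- $\lambda=2\log_2\log_2(20/\varepsilon)+12$ under random reshuffling, with failure probability at most $\varepsilon$ and no assumption on $F''$.

Section 4 treats the rate of convergence. Section 5 shows that these values, capped by the baseline, have the optimal order.

Several ideas are borrowed. We follow [13] in viewing the method as a perturbed Newton method. Its description by projections is standard [5, 9]. The dyadic decomposition is that of Rademacher and Menshov [7], and the related logarithmic growth of triangular truncation goes back to [8]. Random rearrangement was used against this logarithm by Garsia [6] and by Bourgain [3], who obtained an iterated logarithm for orthogonal series. Oswald and Zhou [12] used it for linear SOR methods. Our trace estimate follows Ahlswede and Winter [1], with an effective rank in place of the dimension as in [10]. In the present problem the matrices to be estimated depend nonlinearly on the order itself.

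## 2. An Equivalent Form of the Brent Method

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $S$, $\bar S$ for open and closed balls. Let $P_i=e_ie_i^T$. For one sweep put
$$V_j=\mathrm{span}\{Q_je_i:i\ge j\},\qquad V_{n+1}=\{0\},$$
$$d_j=\sum_{i\ge j}\big(\bar a_{j,i}-\nabla f_{\pi(j)}(y_j)^TQ_je_i\big)Q_je_i,\qquad g_j=\nabla f_{\pi(j)}(y_j)+d_j,$$
$$\psi_j(z)=f_{\pi(j)}(y_j)+g_j^T(z-y_j).$$

**Lemma 2.1.** *Suppose that $y_m$ is defined, $1\le m\le n+1$. Then the common zero set of $\psi_1,\dots,\psi_{m-1}$ is $y_m+V_m$. For $j\le m$ and $z\in y_m+V_m$,*
$$\|z-y_j\|^2=\|z-x\|^2-\|y_j-x\|^2. \tag{2.1}$$
*In particular, $y_m$ is the point of $y_m+V_m$ nearest to $x$. If $m\le n$, then $\sigma_m\ne0$ if and only if $g_1,\dots,g_m$ are linearly independent.*

*Proof.* Let $q_j=Q_{j+1}e_j$. Then $V_j$ is the orthogonal sum of $Rq_j$ and $V_{j+1}$, and the projection of $g_j$ on $V_j$ is $Q_j\bar a_j=\sigma_jq_j$. Hence
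$$\psi_j(y_j+tq_j+v)=f_{\pi(j)}(y_j)+t\sigma_j,\qquad v\in V_{j+1}.$$
By induction this gives the zero set, and shows that $g_1,\dots,g_{m-1}$ is a basis of $V_m^\perp$. The last assertion follows. Finally, (2.1) holds because $y_j-x\in V_j^\perp$ and $z-y_j\in V_j$. ∎

Define
$$N(y;z)=F(y)+F'(y)(z-y),$$
$$T_m(z)=\sum_{j\le m}P_{\pi(j)}\big[N(y_j;z)-N(x;z)\big],\qquad R_m(z)=\sum_{j\le m}d_j^T(z-y_j)\,e_{\pi(j)},$$
$$\Psi_m(z)=N(x;z)+T_m(z)+R_m(z). \tag{2.2}$$
For $j\le m$, component $\pi(j)$ of the affine map $\Psi_m$ is $\psi_j$. Thus the Brent iterate solves $\Psi_n(z)=0$, while the Newton iterate solves $N(x;z)=0$. To estimate the two error terms we make the following assumption.

**(A)** $F$ is continuously differentiable on an open convex set $D_0\subset D$ containing $x^{(0)}$. The matrix $F'(x^{(0)})$ is invertible, with
$$\|F'(x^{(0)})^{-1}\|\le\beta,\qquad \|F'(x^{(0)})^{-1}F(x^{(0)})\|\le\eta.$$
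There are $L>0$ and $1\le\kappa\le n$ such that, for $x,y\in D_0$,
$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad \|F'(x)-F'(y)\|_F\le\sqrt\kappa\,L\|x-y\|.$$

The Lipschitz hypothesis of [13] is the case $\kappa=1$. For $\kappa=n$ the second inequality follows from the first, so only a spectral-norm condition remains. Some statements also use a second assumption.

**(B)** $F$ is twice continuously differentiable on $D_0$, and for $x,y\in D_0$ and all $u,v$,
$$\|F''(x)[u,v]-F''(y)[u,v]\|\le M\|x-y\|\,\|u\|\,\|v\|.$$

**Lemma 2.2.** *Under* (A), *for $y,y'\in D_0$ and every $z$,*
$$\|N(y;z)-N(y';z)\|\le L\|y-y'\|\max\{\|z-y\|,\|z-y'\|\}. \tag{2.3}$$
*If the points used in the first $m$ stages lie in $D_0$, then*
$$\|R_m(z)\|\le\tfrac12nL|h|\,\|z-x\|,\qquad z\in y_m+V_m. \tag{2.4}$$

*Proof.* We have
$$N(y';z)-N(y;z)=[F(y')-F(y)-F'(y)(y'-y)]+[F'(y')-F'(y)](z-y').$$
The norm of this vector is at most $\frac12L\|y-y'\|^2+L\|y-y'\|\,\|z-y'\|$. Apply this estimate to the pieces of a partition of the segment $[y,y']$, and let the mesh tend to zero. This gives (2.3).

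Each coefficient in the definition of $d_j$ has modulus at most $L|h|/2$. Hence $\sum_j\|d_j\|^2\le n(n+1)L^2h^2/8\le(nL|h|/2)^2$, and (2.4) follows from (2.1). ∎

The next three lemmas serve to estimate $T_m$. If $\Pi_i$ are coordinate projections onto disjoint sets of rows, then
$$\Big\|\sum_i\Pi_iX_i\Big\|^2\le\sum_i\|\Pi_iX_i\|^2\le\sum_i\|X_i\|^2. \tag{2.5}$$

**Lemma 2.3** (Rademacher–Menshov). *Let $\Pi_1,\dots,\Pi_p$ be as in* (2.5), *and let $t_1\le\dots\le t_p$. If matrices $A_j$ satisfy $\|A_j-A_i\|^2\le t_j-t_i$ for $i\le j$, then*
$$\Big\|\sum_j\Pi_j(A_j-A_1)\Big\|\le\lceil\log_2p\rceil\,(t_p-t_1)^{1/2}.$$

*Proof.* The case $p=1$ is trivial. For $p\ge2$, put $c=\lceil p/2\rceil+1$ and write the sum as
$$\Big[\sum_{j<c}\Pi_j(A_j-A_1)+\sum_{j\ge c}\Pi_j(A_j-A_c)\Big]+\sum_{j\ge c}\Pi_j(A_c-A_1).$$
By induction and (2.5), the bracket has norm at most $(\lceil\log_2p\rceil-1)(t_p-t_1)^{1/2}$. The last term has norm at most $(t_p-t_1)^{1/2}$. ∎

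**Lemma 2.4.** *Let $m\le n$ and $0\le t_1\le\dots\le t_m\le1$, and let $\|w_j-w_i\|^2=t_j-t_i$ for $i\le j$. Let $G$ be an $R^n$-valued map, continuously differentiable near the convex hull of the $w_j$. Suppose that on this hull $\|G'\|\le1$, $\|G'\|_F^2\le\kappa$, and $G'$ is $\nu$-Lipschitz, where $\kappa,\nu\ge1$. Then, for every $\pi$,*
$$\Big\|\sum_{j\le m}P_{\pi(j)}\big[G(w_j)-G(w_1)\big]\Big\|\le\log_2(\kappa\nu^2)+13.$$

*Proof.* The intervals of level $l$ are $[0,2^{-l}],(2^{-l},2\cdot2^{-l}],\dots,(1-2^{-l},1]$. Let $a_l(j)$ be the first index $i$ for which $t_i$ lies in the same interval of level $l$ as $t_j$. Then $a_0(j)=1$, and $w_{a_l(j)}=w_j$ for large $l$. So the sum equals $\sum_{l\ge0}X_l$, where
$$X_l=\sum_jP_{\pi(j)}\big[G(w_{a_{l+1}(j)})-G(w_{a_l(j)})\big].$$

Fix an interval of level $l$. If $t_j$ lies in its left half, the bracket vanishes. For all $t_j$ in its right half, the bracket is one and the same increment of $G$, between two points at distance at most $2^{-l/2}$. There are $2^l$ intervals, so (2.5) gives $\|X_l\|\le1$.

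Now let $p\le l$. For an interval $J$ of level $p$, the points $w_j$ with $t_j\in J$ have a convex hull of diameter at most $2^{-p/2}$. On this hull write $G(w)=B_Jw+G_J(w)$, where $B_J$ is the value of $G'$ at one of the points. Then $G_J$ is $\nu2^{-p/2}$-Lipschitz there. By the preceding argument, the maps $G_J$ contribute to $X_l$ a vector of norm at most $\nu2^{-p/2}$. The linear parts contribute a vector of squared norm at most
$$\sum_J\sum_{j:\,t_j\in J}\|e_{\pi(j)}^TB_J\|^2\,2^{-l}\le\kappa2^{p-l}.$$
Therefore
$$\|X_l\|\le\nu2^{-p/2}+\sqrt\kappa\,2^{(p-l)/2}.$$

Put $p_0=\lceil\log_2\nu^2\rceil+2$ and $p_1=\lceil\log_2\kappa\rceil+2$. For $l=p_0+p_1+r$ with $r\ge0$, the choice $p=p_0+\lfloor r/2\rfloor$ gives $\|X_l\|\le2^{-\lfloor r/2\rfloor/2}$. Hence
$$\sum_l\|X_l\|\le p_0+p_1+\frac2{1-2^{-1/2}}\le\log_2(\kappa\nu^2)+13.\qquad∎$$

**Lemma 2.5.** *Let $\pi$ be a uniformly random permutation and let $\kappa\ge1$. For $1\le j\le n$, let the $n$-rowed matrix $A_j$ and the number $t_j$ be functions of $\pi(1),\dots,\pi(j-1)$. Suppose that $A_1=0$, that $0\le t_1\le\dots\le t_n\le1$, and that for $i\le j$*
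$$\|A_j-A_i\|^2\le t_j-t_i,\qquad \|A_j-A_i\|_F^2\le\kappa(t_j-t_i).$$
*Then, for every integer $H\ge2$,*
$$\Pr\Big\{\Big\|\sum_jP_{\pi(j)}A_j\Big\|>\log_2H+6\Big\}\le5\kappa2^{-H}.$$

*Proof.* Put $n_j=n-j+1$. A *run* is a maximal interval of indices on which both $\lfloor\log_2n_j\rfloor$ and $\lfloor Ht_j\rfloor$ are constant. Let $c(j)$ be the first index of the run containing $j$. It is determined by $\pi(1),\dots,\pi(j-1)$.

The *epochs* $I_1,I_2,\dots$ are the successive maximal intervals on which $\lfloor(\log_2n_j)/H\rfloor$ is constant. They are not random, and each is a union of at most $2H$ runs. Let $b_r$ be the first index of $I_r$. Put $\Delta_1=0$ and $\Delta_r=A_{b_r}-A_{b_{r-1}}$ for $r\ge2$. For $j\in I_r$,
$$A_j=(A_j-A_{c(j)})+(A_{c(j)}-A_{b_r})+\Delta_r+\sum_{i=2}^{r-1}\Delta_i.$$
Accordingly, $\sum_jP_{\pi(j)}A_j=E_1+E_2+E_3+E_4$.

*The terms $E_2$ and $E_3$.* Apply Lemma 2.3 to the runs of each epoch, and combine the epochs by (2.5). The increments of $t$ over the epochs sum to at most 1, so
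$$\|E_2\|\le\lceil\log_22H\rceil\le\log_2H+2.$$
Also $\|E_3\|^2\le\sum_r\|\Delta_r\|^2\le1$.

*The term $E_1$.* Put
$$X_j=H(A_j-A_{c(j)})^TP_{\pi(j)}(A_j-A_{c(j)}),\qquad Y_j=\sum_{i\le j}X_i,\qquad u_j=\frac{H(t_j-t_{c(j)})}{n_j}.$$
Then $0\preceq X_j\preceq I$ and $Y_n=HE_1^TE_1$. Let $\mathbb E_j$ denote expectation given $\pi(1),\dots,\pi(j-1)$. Since $\pi(j)$ is uniform on the $n_j$ unused indices,
$$\|\mathbb E_jX_j\|\le u_j,\qquad \mathrm{tr}\,\mathbb E_jX_j\le\kappa u_j.$$
The sum of $1/n_j$ over a run is at most 1, and the increments of $t$ over the runs sum to at most 1. Hence $\sum_ju_j\le H$.

Let $Z_j=\kappa+\mathrm{tr}(\exp Y_j-I)$, so that $Z_0=\kappa$. We use the Golden–Thompson inequality $\mathrm{tr}\exp(X+Y)\le\mathrm{tr}(\exp X\exp Y)$ for symmetric matrices [2], together with $\exp X_j\preceq I+2X_j$. They give
$$\mathbb E_jZ_j\le Z_{j-1}+2\,\mathrm{tr}\big[(\exp Y_{j-1}-I)\,\mathbb E_jX_j\big]+2\,\mathrm{tr}\,\mathbb E_jX_j\le(1+2u_j)Z_{j-1}.$$
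Thus $Z_j\exp(-2\sum_{i\le j}u_i)$ is a supermartingale, and $\mathbb EZ_n\le\kappa\exp(2H)$. Since $Z_n\ge\exp(H\|E_1\|^2)$, Markov's inequality yields
$$\Pr\{\|E_1\|>2\}\le\kappa\exp(-2H)\le\kappa2^{-H}.$$

*The term $E_4$.* By the Cauchy–Schwarz inequality,
$$\|E_4\|_F^2\le\sum_{2\le i<r}2^{r-i}\sum_{j\in I_r}\|e_{\pi(j)}^T\Delta_i\|^2.$$
The matrix $\Delta_i$ is determined by $\pi(1),\dots,\pi(b_i-1)$. Given these values, an unused row belongs to $\pi(I_r)$ with probability
$$|I_r|/n_{b_i}\le n_{b_r}/n_{b_i}\le2^{-H(r-i)}.$$
The last inequality holds because, for $i\ge2$, we have $n_{b_i}=2^{Hs}-1$ and $n_{b_r}=2^{H(s-r+i)}-1$ for some integer $s$. Since $\sum_i\|\Delta_i\|_F^2\le\kappa$,
$$\Pr\{\|E_4\|>1\}\le\mathbb E\|E_4\|_F^2\le\kappa\sum_{d\ge1}2^{-(H-1)d}\le4\kappa2^{-H}.$$
Adding the four estimates proves the lemma. ∎

Let $\rho\ge0$ and $\bar S(x,\rho+|h|)\subset D_0$. An index $m\le n$ is *admissible* if $y_m$ is defined and $\|y_m-x\|\le\rho$. By (2.1), the admissible indices form an interval $1,\dots,\hat m$. We call the sweep *$(\lambda,\rho)$-regular* if
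$$\|T_m(z)\|\le\lambda L\rho\max\{\rho,\|z-x\|\}\qquad\text{for all }m\le\hat m,\ z\in y_m+V_m. \tag{2.6}$$
This definition does not presuppose that the sweep can be completed.

**Theorem 2.1.** *Suppose that* (A) *holds and $\bar S(x,\rho+|h|)\subset D_0$. The sweep is $(\lambda,\rho)$-regular in each of the following cases:*

(a) *for every $\pi$, with $\lambda=\lceil\log_2n\rceil$;*

(b) *for every $\pi$, with $\lambda=\log_2\kappa+2\log_2(1+M\rho/L)+13$, if* (B) *holds;*

(c) *with probability at least $1-5\kappa2^{-H}$, with $\lambda=2\log_2H+12$, if $\pi$ is uniformly random and $H\ge2$ is an integer. Here $x,\rho,h,Q_1$ are fixed in advance.*

*Proof.* If $\rho=0$, then $T_m=0$ for admissible $m$. So let $\rho>0$ and put $s=\max\{\rho,\|z-x\|\}$. By (2.1),
$$\|y_j-y_i\|^2=\|y_j-x\|^2-\|y_i-x\|^2,\qquad i\le j,$$
and $\|z-y\|\le s$ on the convex hull of $y_1,\dots,y_m$.

(a) By (2.3), Lemma 2.3 applies to $A_j=N(y_j;z)$ and $t_j=L^2s^2\|y_j-x\|^2$.

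(b) Put $w_j=(y_j-x)/\rho$, $t_j=\|w_j\|^2$ and $G(w)=N(x+\rho w;z)/(L\rho s)$. With $y=x+\rho w$,
$$G'(w)=F''(y)[z-y,\,\cdot\,]/(Ls).$$
The matrix $F''(y)[v,\cdot]$ is the derivative of $F'$ along $v$. Hence (A) gives $\|G'\|\le1$ and $\|G'\|_F^2\le\kappa$ on the hull. By (A) and (B), $G'$ has there the Lipschitz constant $\rho(Ms+L)/(Ls)\le1+M\rho/L$. Now apply Lemma 2.4.

(c) For $y\in\bar S(x,\rho)$, consider the $n\times(n+1)$ matrix
$$\mathcal A(y)=\big[\,N(y;x)/\rho,\ F'(y)\,\big].$$
It satisfies $N(y;z)=\mathcal A(y)\binom{\rho}{z-x}$. By (2.3) and (A), it is $\sqrt2L$-Lipschitz in the spectral norm and $\sqrt{2\kappa}L$-Lipschitz in the Frobenius norm.

The stopped point $\hat y_j=y_{\min\{j,\hat m\}}$ is a function of $\pi(1),\dots,\pi(j-1)$. So Lemma 2.5 applies to
$$A_j=\frac{\mathcal A(\hat y_j)-\mathcal A(x)}{\sqrt2L\rho},\qquad t_j=\frac{\|\hat y_j-x\|^2}{\rho^2}.$$
Put $E=\sum_jP_{\pi(j)}A_j$. For $m\le\hat m$, the vector $T_m(z)$ is a coordinate projection of $\sqrt2L\rho\,E\binom{\rho}{z-x}$. Hence $\|T_m(z)\|\le2\|E\|L\rho s$, simultaneously for all $m\le\hat m$ and all $z$. ∎

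## 3. The Semi-Local Convergence Theorem

We first show that a regular sweep near a solution can be completed and reduces the error.

**Lemma 3.1.** *Suppose that* (A) *holds, that $x^*\in D_0$ solves* (1.1), *and that $\|F'(x)^{-1}\|\le\bar\beta$. Put $r=\|x-x^*\|$. Assume that $\bar S(x,2r+|h|)\subset D_0$, that the sweep from $x$ is $(\lambda,2r)$-regular, and that*
$$q:=\bar\beta L\big[(4\lambda+\tfrac12)r+n|h|\big]<1.$$
*Then the sweep does not break down, all $y_j$ lie in $\bar S(x,2r)$, and $\|y_{n+1}-x^*\|\le qr$.*

*Proof.* Let $m$ be admissible, let $z\in y_m+V_m$, and put $s=\max\{2r,\|z-x\|\}$. We have
$$N(x;z)=F'(x)(z-x^*)+N(x;x^*),\qquad \|N(x;x^*)\|\le\tfrac12Lr^2\le\tfrac14Lrs.$$
Together with (2.2), (2.4) and (2.6), this gives
$$\|z-x^*\|\le\bar\beta\|\Psi_m(z)\|+\tfrac12qs. \tag{3.1}$$

Suppose that the linear part of $\Psi_m$ annihilates a vector $v\ne0$. Then $v$ is orthogonal to $g_1,\dots,g_{m-1}$, so $v\in V_m$. Taking $z=y_m+tv$ and $t\to\infty$ contradicts (3.1). Thus $\Psi_m$ is invertible. In particular, $g_1,\dots,g_m$ are independent, so $\sigma_m\ne0$.

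Let $z$ be the zero of $\Psi_m$. By Lemma 2.1, $z\in y_{m+1}+V_{m+1}\subset y_m+V_m$. From (3.1),
$$\|z-x\|\le r+\tfrac12qs\le\tfrac12(1+q)s.$$
This excludes $\|z-x\|>2r$, so $s=2r$. Consequently
$$\|y_{m+1}-x\|\le\|z-x\|\le2r,\qquad \|z-x^*\|\le qr.$$
The index 1 is admissible, so by induction all $m\le n$ are admissible. For $m=n$ we have $z=y_{n+1}$. ∎

Put $\alpha=\beta L\eta$ and $t^*=2\eta/(1+\sqrt{1-2\alpha})$. We use the existence part of the Newton–Kantorovich theorem [11, 12.6.2]: if (A) holds, $\alpha\le1/2$ and $\bar S(x^{(0)},t^*)\subset D_0$, then (1.1) has a solution in this ball, and it is the only solution in $D_0\cap S(x^{(0)},1/(\beta L))$.

**Theorem 3.1** (Semi-local convergence theorem). *Suppose that* (A) *holds, that $\bar S(x^{(0)},5\eta+\delta)\subset D_0$, and that $0<|h_k|\le\delta$ for all $k$. Assume that*
$$\beta L\,[(4\lambda+2)\eta+n\delta]\le\tfrac12 \tag{3.2}$$
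*in one of the following cases.*

(a) *The orders are arbitrary, and $\lambda=\lceil\log_2n\rceil$.*

(b) *The orders are arbitrary,* (B) *holds, and*
$$\lambda=\log_2\kappa+2\log_2(1+3M\eta/L)+13.$$

(c) *Random reshuffling is used, $0<\varepsilon<1$, and*
$$\lambda=2\log_2\log_2(20\kappa/\varepsilon)+12.$$

*Then* (1.1) *has a solution $x^*\in\bar S(x^{(0)},t^*)$, unique in $D_0\cap S(x^{(0)},1/(\beta L))$. Moreover, the following holds always in cases* (a) *and* (b), *and with probability at least $1-\varepsilon$ in case* (c): *no sweep breaks down, all evaluation points lie in $\bar S(x^{(0)},5\eta+\delta)$, and*
$$\|x^{(k)}-x^*\|\le2^{-k}t^*,\qquad k=0,1,2,\dots. \tag{3.3}$$

*Proof.* By (3.2), $\alpha\le1/(8\lambda+4)\le1/4$. Hence $t^*\le1.2\eta$, and the Newton–Kantorovich theorem provides $x^*$. Also $t^*\le\eta/(1-\alpha)$, so $(8\lambda+3)t^*\le(8\lambda+4)\eta$. Thus
$$\beta L[(8\lambda+3)t^*+2n\delta]\le1.$$
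With $\bar\beta=\beta/(1-2\beta Lt^*)$, this inequality reads
$$\bar\beta L\big[(4\lambda+\tfrac12)t^*+n\delta\big]\le\tfrac12. \tag{3.4}$$

Put $r_k=\|x^{(k)}-x^*\|$. Let $\lambda_k=\lambda$ in cases (a) and (b), and $\lambda_k=\lambda+2k$ in case (c). In all cases $\lambda_k\le2^{k/2}\lambda$.

Suppose that $r_k\le2^{-k}t^*$, which is true for $k=0$. Then $\|x^{(k)}-x^{(0)}\|\le2t^*$, and the Banach perturbation lemma gives $\|F'(x^{(k)})^{-1}\|\le\bar\beta$. Furthermore,
$$\bar S(x^{(k)},2r_k+\delta)\subset\bar S(x^{(0)},5\eta+\delta),\qquad 2r_k\le3\eta.$$
If sweep $k$ is $(\lambda_k,2r_k)$-regular, then Lemma 3.1 and (3.4) show that it is completed, with
$$r_{k+1}\le\bar\beta L\big[(4\lambda_k+\tfrac12)r_k+n|h_k|\big]r_k\le\tfrac12r_k. \tag{3.5}$$
In cases (a) and (b), regularity follows from Theorem 2.1, and the induction is complete.

In case (c), put $H=\lceil\log_2(10\kappa/\varepsilon)\rceil\le\log_2(20\kappa/\varepsilon)$. Then $2\log_2(H+k)+12\le\lambda_k$. Condition on any history in which all earlier sweeps were regular, and apply Theorem 2.1(c) with $H+k$ in place of $H$. Sweep $k$ fails to be $(\lambda_k,2r_k)$-regular with conditional probability at most $5\kappa2^{-H-k}$. The probability that any sweep fails is therefore at most $10\kappa2^{-H}\le\varepsilon$. ∎

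For example, let $\kappa=1$. For a quadratic system in any dimension, the unmodified method converges if $\beta L(54\eta+n\delta)\le1/2$. For a general system satisfying (A) and the ball condition, $\beta L(90\eta+n\delta)\le1/2$ gives convergence under reshuffling with probability at least $1-10^{-8}$. The constants have not been optimized, and (b) and (c) improve numerically on (a) only for large $n$.

To compare with [13], let $n\ge2$, take $\beta=\|F'(x^{(0)})^{-1}\|_F$ and $\eta=\beta\|F(x^{(0)})\|$, and write $r$ for the radius called $\varepsilon$ there. Conditions (3.5) and (3.6) of that paper imply
$$n^2\beta L\,(n^{(n-1)/2}\delta+r)<1,\qquad \eta\le\frac{\beta rC_2}{(1+C_2/C_1)^{n-1}-1}.$$
Its constants satisfy $C_1\le1/(n\beta)$ and $C_2\ge\|F'(x^{(0)})\|_F\ge n/\beta$. Hence $\eta\le rn^{3-2n}$, and so
$$\beta L\eta<n^{1-2n},\qquad \beta L\delta<n^{-(n+3)/2}.$$
For $n\ge3$, these inequalities already imply (3.2) in case (a).

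## 4. The Step Length and the Rate of Convergence

Theorem 3.1 allows a constant step length. Decreasing steps give quadratic convergence, and they can be prescribed in advance.

**Theorem 4.1.** *Under the assumptions of Theorem* 3.1, *the following statements hold, in case* (c) *with probability at least $1-\varepsilon$.*

(i) *Let $\theta_k=2^{(1-k-2^k)/2}$. If $|h_k|\le\theta_k\delta$ for all $k$, then $\|x^{(k)}-x^*\|\le\theta_kt^*$.*

(ii) *If $|h_k|\le K\|F(x^{(k)})\|$ whenever $F(x^{(k)})\ne0$, then $\|x^{(k+1)}-x^*\|\le C\|x^{(k)}-x^*\|^2$ for a constant $C$ independent of $k$.*

*Proof.* (i) We have $\theta_0=1$. If $r_k\le\theta_kt^*$, then (3.4), (3.5) and $\lambda_k\le2^{k/2}\lambda$ give
$$r_{k+1}\le2^{k/2-1}\theta_k^2t^*=\theta_{k+1}t^*.$$

(ii) By Theorem 2.1(a), we may replace $\lambda_k$ in (3.5) by $\min\{\lambda_k,\lceil\log_2n\rceil\}$. It remains to insert
$$\|F(x^{(k)})\|\le\big(\|F'(x^{(0)})\|+2Lt^*\big)r_k.\qquad∎$$

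For a fixed order, the bound on the step length must depend on $n$. Take
$$f_1(x)=\eta-n^{-1/2}\sum_ix_i+\tfrac12\|x\|^2,$$
and add homogeneous linear equations that make $F'(0)$ orthogonal. Then $\beta=L=\kappa=1$ at $x^{(0)}=0$, but $Q_1=I$ and $h=2/\sqrt n$ give $\bar a_1=0$. We leave open whether $n\delta$ in (3.2) can be replaced by a multiple of $\sqrt n\,\delta$.

## 5. Sharpness of the Conditions

In this section $x^{(0)}=0$, $D_0=R^n$ and $Q_1=I$, and the $U_j$ are Householder reflections. The letter $C$ denotes absolute constants. We say that the method *fails* if it breaks down or does not converge to a solution.

The examples have unknowns $v\in R^m$, $u\in R^{m\times p}$ and $w\in R^p$, and equations
$$v_i-1=0,\qquad u_{ir}-\gamma w_r\phi_i(v,w)=0,\qquad w_r-m^{-1/2}\sum_iu_{ir}=0, \tag{5.1}$$
where $1\le i\le m$ and $1\le r\le p$. We call these the $v$-, $u$- and $w$-equations. Any $n\ge m+p(m+1)$ is reached by adding new unknowns $x_l$ with equations $x_l=0$.

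The first Newton step ends at the solution $v=(1,\dots,1)^T$, $u=0$, $w=0$, so $\eta=\sqrt m$. For $\gamma=0$, the Jacobian is $I-B$ with $B^2=0$ and $\|B\|=1$, and its inverse has norm at most 2.

An order is *bad* if there is an $r$ such that, for every $i$, exactly $i$ of the $v$-equations precede the equation for $u_{ir}$.

**Lemma 5.1.** *For all sufficiently large $m$ and all $p\ge1$, there is a smooth system* (5.1) *satisfying* (A) *and* (B) *with*
$$\kappa=p,\qquad M\eta/L=\sqrt m,\qquad \beta L\eta\le C/\ln m.$$
*For every bad order and every $0<|h|\le1/3$, its first sweep breaks down. A uniformly random order is bad with probability at least $(1-1/m)\,[1-\exp(-pm^{-3m})]$.*

*Proof.* Fix a smooth $\chi:R\to[0,1]$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. Put
$$\tau=\sum_i\chi(v_i),\qquad \omega=1+\sum_i\chi'(v_i)^2+\|w\|^2\chi(\|w\|^2),$$
$$\varrho_i=\big[(\tau-i)^2+\omega^2\big]^{1/2},\qquad \phi_i=\ln(m/\varrho_i),\qquad \gamma=1/(\sqrt m\ln m).$$

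*The constants.* The quantities $\|w\|$, $\|\nabla\tau\|$ and $\|\nabla\omega\|$ are at most $C\sqrt\omega$. The second and third derivatives of $\tau$ and $\omega$ are bounded by $C$ as multilinear forms. For $l=1,2,3$, the partial derivatives of order $l$ of $\ln\varrho_i$ with respect to $(\tau,\omega)$ are $O(\varrho_i^{-l})$. Since $\varrho_i\ge\omega\ge1$, the chain rule gives
$$\|\phi_i'\|\le C\sqrt\omega/\varrho_i,\qquad \|\phi_i''\|+\|\phi_i'''\|\le C/\varrho_i.$$
As $\sum_i\varrho_i^{-2}\le C/\omega$, we obtain
$$\sum_i\|\phi_i'\|^2\le C,\qquad \sum_i\big(\|\phi_i''\|^2+\|\phi_i'''\|^2\big)\le C/\omega. \tag{5.2}$$

Regard $\Phi=\phi w^T$ as a vector in $R^{mp}$. For directions $a,b$ with $w$-parts $a_w,b_w$,
$$\Phi''[a,b]=\phi''[a,b]\,w^T+\phi'[a]\,b_w^T+\phi'[b]\,a_w^T.$$
By (5.2), $\|\Phi''[a,b]\|\le C\|a\|\|b\|$. Sum the squared norms as $b$ runs over an orthonormal basis. The three terms contribute at most $C\|a\|^2$, $Cp\|a\|^2$ and $C\|a\|^2$, respectively. One more differentiation and (5.2) give $\|\Phi'''\|\le C$. We may therefore take $L=M=C\gamma$ and $\kappa=p$.

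At the origin, $\Phi'[a]=\phi(0)a_w^T$, and
$$\|\phi(0)\|^2=\sum_{i=1}^m\ln^2\big(m/\sqrt{i^2+1}\big)\le Cm.$$
So the term $\gamma\Phi$ changes the Jacobian by at most $C/\ln m$. We may take $\beta=4$ for large $m$, and then $\beta L\eta\le C/\ln m$.

*Breakdown.* Consider a point with $u=0$, $w=0$ and $v\in\{0,1\}^m$. Within distance $1/3$ of it, $\omega=1$ and $\tau$ equals the number of ones in $v$. Thus $F$ is affine there, and the difference quotients are exact. The linearizations of the $u$- and $w$-equations at such a point are homogeneous and do not involve $v$.

By Lemma 2.1 and induction, the sweep passes only through such points. It sets $v_i=1$ when it meets the corresponding $v$-equation, and otherwise it does not move. In a bad order, the equation for $u_{ir}$ is linearized at a point where $\phi_i=\ln m$, so its linearization is $u_{ir}-m^{-1/2}w_r$. The sum of these $m$ forms is $-\sqrt m$ times the form of the $r$-th $w$-equation. Hence $g_1,\dots,g_n$ cannot be independent, and the sweep breaks down.

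*The probability.* Generate the order by giving the equations independent uniform labels in $[0,1]$. Let $s_1<\dots<s_m$ be the labels of the $v$-equations, and put $s_{m+1}=1$. Some gap $s_{i+1}-s_i$ is less than $m^{-3}$ with probability at most $m(m-1)m^{-3}+m\cdot m^{-3}=1/m$. Given labels with no such gap, each $r$ makes the order bad with probability $\prod_i(s_{i+1}-s_i)\ge m^{-3m}$, and these $p$ events are independent. ∎

**Lemma 5.2.** *For $m\ge2$ and $p=1$, there is a quadratic system* (5.1) *with $\kappa=m$, $M=0$ and $\beta L\eta\le C/\ln m$ whose first sweep, with a suitable numbering of equations and unknowns, breaks down for every $h\ne0$.*

*Proof.* Put $\phi_i(v)=\sum_lv_l/(i-l+\frac12)$. The matrix of $\phi$ is a section of a Toeplitz operator whose symbol has constant modulus $\pi$, so its norm is less than 4. Let
$$c_i=\phi_i(e_1+\dots+e_i)\ge\ln i,\qquad \gamma=\frac{\sqrt m}{\sum_ic_i}\le\frac2{\sqrt m\ln m}.$$
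We may take $\beta=2$ and $L=8\gamma$. Only $m$ rows of $F'$ vary, so $\kappa=m$ is allowed.

Number the unknowns and their equations alike, in the order $v_1,u_{11},v_2,u_{21},\dots,w_1$, followed by any added ones. We claim that each $y_j$ has $u=0$ and $w=0$, and that each $Q_j$ preserves the $v$-space and its orthogonal complement.

If this holds at stage $j$, then $F$ is affine along each column of $Q_j$, so the differences are exact. Moreover, $\bar a_j$ lies in the same one of the two spaces as $e_j$, so the reflection $U_j$ preserves both. As in Lemma 5.1, the sweep moves only by setting $v_i=1$. This proves the claim by induction.

The $u$-equations are therefore linearized as $u_{i1}-\gamma c_iw_1$. Their sum is $-\sqrt m$ times the form of the $w$-equation, and the sweep breaks down. ∎

**Theorem 5.1.** *There is an absolute constant $C$ with the following properties. Let $1\le\kappa\le n$, $\mu\ge0$ and $0<\varepsilon\le1/2$.*

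(i) *There is a smooth system of $n$ equations satisfying* (A) *and* (B), *with $M\eta/L\le\mu$ and*
$$\beta L\eta\le C/\ln\big(2+\min\{n,\kappa+\mu\}\big),$$
*on which the unmodified method fails whenever $0<|h_0|\le1/3$.*

(ii) *There is a smooth system of $n$ equations satisfying* (A), *with*
$$\beta L\eta\le C/\ln\big(2+\min\{n,\ln(\kappa/\varepsilon)\}\big),$$
*on which the method with random reshuffling fails with probability greater than $\varepsilon$ whenever $0<|h_0|\le1/3$.*

*Proof.* Let $W$ be the minimum appearing in the assertion. If $W$ is below an absolute constant, use $f_1=x_1^2+x_1+1$ and $f_i=x_i$ for $i>1$. This system has $\beta L\eta=2$, $\kappa=1$, $M=0$, and no solution. So assume that $W$ is large, and put $m=\lfloor\sqrt W\rfloor$.

(i) We have $2m+1\le n$, and either $\mu\ge\sqrt m$ or $\kappa\ge m$. In the first case use Lemma 5.1 with $p=1$, numbering the equations in a bad order. In the second case use Lemma 5.2.

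(ii) Use Lemma 5.1 with $p=\lceil\kappa/(4m)\rceil\le\kappa$. For large $W$,
$$m+p(m+1)\le2\sqrt n+1+n/2\le n,$$
$$pm^{-3m}\ge\frac{\kappa}{4m^{3m+1}}\ge2\kappa\exp(-W)\ge2\varepsilon.$$
The failure probability is at least $(1-1/m)[1-\exp(-2\varepsilon)]$. This exceeds $\varepsilon$ when $m\ge5$ and $\varepsilon\le1/2$. ∎

Theorems 3.1 and 5.1 determine, up to absolute factors, the largest bound on $\beta L\eta$ that guarantees convergence for all sufficiently small difference steps. For a fixed order, under (A) and (B) with $M\eta/L\le\mu$, it is
$$1\big/\ln\big(2+\min\{n,\ \kappa+\mu\}\big).$$
For random reshuffling, under (A) and with failure probability at most $\varepsilon\le1/2$, it is
$$1\big/\ln\big(2+\min\{n,\ \ln(\kappa/\varepsilon)\}\big).$$
Taking $\kappa=1$ and $\mu=n$ in Theorem 5.1(i) shows that the Lipschitz hypothesis of [13] alone admits no dimension-free theorem for the unmodified method. Some further ingredient, such as (B) or reshuffling, is necessary.
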